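# The Error of the K-Grained Decision Potential Surface: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision potential of a language model at a prompt is the squared log-likelihood gap between its two most likely outputs. Liang et al. (2025) identify its zero set with the decision boundary and estimate it from $K$ samples. Their main quantitative theorem bounds the estimation error at rate $1/\sqrt K$, with a tail term that depends only on the best output. We show that **this theorem is false as stated**, as are the accompanying expectation and concentration bounds. All three hold once the tail term refers to the second-best output. They then follow from one union bound, with no concentration inequality and with the $1/\sqrt K$ terms deleted. We also give a valid guarantee at the original confidence level and find the asymptotically sharp sample budget for the original conclusion. The zero-set theorem needs no correction, and we prove it in full.

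## 1 Introduction

A classifier's decision boundary consists of the inputs at which its leading classes tie. For a large language model (LLM) the classes are whole output sequences, which are too numerous to list. Liang et al. (2025) avoid listing them through the *decision potential surface* (DPS), whose height depends only on the two leading sequences. Their estimator, $K$-DPS, computes this height from the two best sequences among $K$ samples.

Their theory has two parts. The first says that the zero contour of the DPS is the decision boundary, and it follows directly from the definitions. The second is the error bound for $K$-DPS, which we take to be the main theorem. Its published proof has four steps and uses Hoeffding's inequality and an assumption on the spread of the sampled log-likelihoods. Two further arguments derive the expected error and the concentration bound.

However, $K$-DPS takes no average. Each sample comes with its exact likelihood, so the only source of error is a sequence that was never drawn. This suggests a question: **how much of the error theory follows from the chance of missing a sequence, and is the rest true?**

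Our answers are the following.

- **A short proof of the corrected theorem.** With the second-best probability in the tail term, a single argument of a few lines gives all three bounds in stronger form (Theorem 4.2).
- **A guarantee with the original tail term.** The original conclusion holds, with zero error, when $K\ge\log(1/\delta)/p_2$. Here $p_2$ is the second-largest output probability. For every $K$, the sample gives a confidence interval for the gap (Theorem 4.3).
- **A counterexample to the uncorrected theorem.** We do not prove the error bound at its printed strength, because it is false. The budget above is asymptotically sharp, and changing the estimator does not restore the bound (Theorem 4.4 and Proposition 4.5).

## 2 Related Work

The closest work is Liang et al. (2025) itself. They observe that the error vanishes when both leading sequences are sampled. Their Local Candidate-Set Bound is correct, and its case $\eta=0$ contains the union bound that we use. That inequality is therefore not ours, although we reprove it. They offer it as an alternative to their three $1/\sqrt K$ bounds. Our contribution is to show that it replaces the proofs of those bounds after one correction, and that a correction is unavoidable. We know of no earlier correction or simplification.

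Searching for a most probable string, including by a randomized algorithm, was studied by de la Higuera and Oncina (2014). Onak and Sun (2018) study the general model in which samples reveal their probabilities. Our lower bound for arbitrary estimators uses Le Cam's two-point method (see Tsybakov 2009). The correspondence between maxima of affine functions and Voronoi-type diagrams is classical (Aurenhammer 1987). None of our proofs depends on an external theorem.

## 3 Decision Boundary of Language Models

Let $\Omega=\mathcal V^{N_r}$ be the finite set of output sequences, and let $P_f(\cdot\mid\mathbf x)$ be the output distribution at a prompt $\mathbf x\in\mathcal D'$. Let $\mathbf y_{1*}\ne\mathbf y_{2*}$ be two most likely outputs, with probabilities $p_1\ge p_2>0$. Ties are broken arbitrarily, and logarithms are natural. We suppress $f$ and $\mathbf x$ when they are fixed.

**Definition 3.1 (Boundary and Potential).** The *decision boundary* $\mathcal B$ is the set of prompts with more than one most likely output. The *decision region* of $\mathbf y$ is the set of prompts whose unique most likely output is $\mathbf y$. The *gap* and the *decision potential* are
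$$
\Delta_\infty=\log(p_1/p_2),\qquad \Phi^\infty=\Delta_\infty^2 .
$$

Prompts form a discrete set, so we locate the Voronoi cells in the probability simplex $\Sigma\subset\mathbb R^\Omega$. Let $C_{\mathbf y}$ be the set of points of $\Sigma$ strictly closer to the vertex $e_{\mathbf y}$ than to any other vertex.

**Theorem 3.2 (Zero Contour and Voronoi Cells; Liang et al.).** *We have $\mathcal B=\{\mathbf x\in\mathcal D':\Phi^\infty(\mathbf x)=0\}$. Removing from $\Sigma$ the distributions with a tied maximum leaves exactly the Voronoi cells $C_{\mathbf y}$ as connected components. A prompt $\mathbf x$ lies in the decision region of $\mathbf y$ if and only if $P_f(\cdot\mid\mathbf x)\in C_{\mathbf y}$.*

See Appendix A.1 for the proof.

## 4 K-Grained Decision Potential Surface

Section 4.1 records the published bounds. Section 4.2 gives the corrected ones, and Section 4.3 shows that the correction is needed.

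### 4.1 The Published Bounds

**Definition 4.1 ($K$-Grained Potential).** Draw $K\ge2$ independent outputs from $P_f(\cdot\mid\mathbf x)$, and let $\mathcal Y_K$ be the set of distinct outputs drawn. Let $q_1\ge q_2$ be the probabilities of its two most likely members, and $q_{\min}$ that of its least likely member. Put
$$
\Delta_K=\log\frac{q_1}{q_2},\qquad \Phi^K=\Delta_K^2,\qquad R_K=\log\frac{q_1}{q_{\min}},\qquad \mathrm{Err}=|\Phi^K-\Phi^\infty| .
$$
If $|\mathcal Y_K|=1$, set $q_2=0$ and $\Delta_K=\Phi^K=\mathrm{Err}=\infty$, so that this case counts as a failure.

The hypothesis of Liang et al. is the event
$$
G=\{|\mathcal Y_K|\ge2\ \text{ and }\ \Delta_\infty\le R_K\},
$$
where the first condition says only that their estimator is defined. Their tail term is $\varepsilon_{\rm tail}=(1-q_1)^K$. Under this hypothesis they assert, for $\delta\in(0,1)$ and $\lambda>0$, that
$$
\mathrm{Err}\le 2R_K^2\sqrt{\frac{\log(4/\delta)}{2K}}\quad\text{with probability at least }1-\delta-2\varepsilon_{\rm tail},\tag{1}
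$$
$$
\mathbb E[\mathrm{Err}]\le 2R_K^2\sqrt{2\pi/K}+4R_K^2\,\varepsilon_{\rm tail},\tag{2}
$$
$$
\Pr(\mathrm{Err}\ge\lambda)\le4\exp\!\Big(-\frac{K\lambda^2}{2R_K^4}\Big)+2\varepsilon_{\rm tail}.\tag{3}
$$

Since $G$ is random, the probabilities could be read with or without conditioning on it. Theorems 4.2 and 4.4 cover both readings. Since $R_K$ is random, we read (2) as a bound on $\mathbb E[\mathrm{Err}/R_K^2\mid G]$, with $0/0=0$. Our counterexample also refutes (2) when $R_K$ is fixed at any value it takes on $G$.

### 4.2 The Corrected Bounds

Write $\varepsilon_i=(1-p_i)^K$ for the probability that $\mathbf y_{i*}$ is never drawn. Every sample has $q_1\le p_1$ and $q_2\le p_2$, so
$$
\varepsilon_1\le\varepsilon_{\rm tail}\qquad\text{and}\qquad\varepsilon_1\le\varepsilon_2\le(1-q_2)^K.\tag{4}
$$

**Theorem 4.2 (Absolute, Expected and Concentration Bounds).** *For every model, prompt and $K\ge2$,*
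$$
\mathbb E\big[\mathrm{Err}/R_K^2\mid G\big]\ \le\ \Pr(\mathrm{Err}\ne0\mid G)\ \le\ \Pr(\mathrm{Err}\ne0)\ \le\ \varepsilon_1+\varepsilon_2 .\tag{5}
$$
*In particular, (1), (2) and (3) hold when $\varepsilon_{\rm tail}=(1-q_1)^K$ is replaced by $(1-q_2)^K$, or by the smaller nonrandom number $\varepsilon_2$.*

This is more than the corrected bounds require. The error in (1) is zero, the loss of $\delta$ disappears, and the first terms of (2) and (3) can be deleted. The two probability bounds do not need the hypothesis $G$.

One can also keep the original tail term and change the error estimate.

**Theorem 4.3 (Guarantee at the Original Confidence Level).** *Let $\delta\in(0,1)$ and $\tau=\log(1/\delta)/K$. On an event of probability at least $1-\delta-\varepsilon_1$,*
$$
\log\frac{q_1}{\max\{q_2,\tau\}}\ \le\ \Delta_\infty\ \le\ \log\frac{q_1}{q_2}.\tag{6}
$$
*If $p_2\ge\tau$, then $\mathrm{Err}=0$ on this event, and (1) holds as printed.*

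See Appendices A.2 and A.3 for the proofs.

Both ends of (6) can be computed from the sample. Observing $q_2\ge\tau$ also certifies the condition $p_2\ge\tau$.

On the decision boundary we have $\varepsilon_2=\varepsilon_1\le\varepsilon_{\rm tail}$, so Theorem 4.2 gives (1)–(3) there with no correction. This settles one more reading of the published theorem, in which $\Delta_\infty\le R_K$ is assumed for *every* possible sample. A constant sample has $R_K=0$, so that assumption forces the prompt onto the boundary.

### 4.3 Necessity of the Correction

For an integer $m\ge2$, consider a one-token model with vocabulary $\{a,b\}\sqcup J$, where $|J|=m^3-m$, and
$$
P_m(a)=\frac12,\qquad P_m(b)=\frac1{2m^2},\qquad P_m(j)=\frac1{2m^3}\quad(j\in J).\tag{7}
$$
These probabilities are positive and sum to one, so a softmax layer realizes them.

**Theorem 4.4 (Counterexample and Sharp Budget).** *Under $P_m$, we have $\varepsilon_{\rm tail}=2^{-K}$ throughout $G$. There is an event $B\subseteq G$ such that*
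$$
\mathrm{Err}=5\log^2m=\tfrac59R_K^2\ \text{ on }B,\qquad \Pr(B)\ge\Big(1-\frac1{2m^2}\Big)^K-2^{1-K}.\tag{8}
$$
*Consequently, for fixed $\delta\in(0,1)$ and all large $m$, assertion (1) fails, with or without conditioning on $G$, in each of these cases:*

*(i) $K$ is fixed, $K\ge7\log(4/\delta)$ and $\delta+2^{2-K}<1$;*

*(ii) $K=\lfloor c\log(1/\delta)/p_2\rfloor$ for a fixed $c\in(0,1)$.*

By (i), no budget depending only on $\delta$ and $p_1$ makes (1) valid for all larger $K$. By (ii), the budget $\log(1/\delta)/p_2$ in Theorem 4.3 has the best possible leading constant, even for the weaker conclusion (1).

**Proposition 4.5 (Other Estimators).** *Consider any estimator of $\Phi^\infty$, possibly randomized, that sees only the $K$ sampled outputs and their probabilities. For each $m\ge2$, there is a model under which, with probability at least $\frac12\Pr_{P_m}(B)$, the hypothesis $G$ holds, $\varepsilon_{\rm tail}=2^{-K}$, and the estimator errs by at least $\frac5{18}R_K^2>0$.*

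See Appendices A.4 and A.5 for the proofs.

**Remark 4.6 (Where the Published Proof Fails).** Step 2 of the proof of Liang et al. applies Hoeffding's inequality to the largest and second-largest sampled log-likelihoods. That inequality concerns sums (Hoeffding 1963), and it does not bound the distance from a sample maximum to the population maximum. Step 4 then bounds the probability of missing $\mathbf y_{2*}$ by $\varepsilon_{\rm tail}$, although the lemma it invokes covers only $\mathbf y_{1*}$. Under $P_m$ with $K\le m^2$, that probability is at least $1/2$, while $\varepsilon_{\rm tail}=2^{-K}$ on $G$.

## 5 Numerical Illustration

The counterexample occurs at realistic sizes. Take $m=50$, which gives a vocabulary of $124{,}952$ tokens. Take $\delta=0.01$ and $K=2{,}500$, the budget in the alignment experiments of Liang et al.

Every sample has $R_K^2\le9\log^250<137.8$. By (8), the error equals $5\log^250\approx76.5$ with probability greater than $0.6$. The table compares these values with the published bounds, conditionally on $G$. Its entries are computed from the formulas and involve no simulation.

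| Quantity | Published bound | Actual value |
|---|---|---|
| $\Pr(\mathrm{Err}>9.6)$ | below $0.011$, by (1) | above $0.6$ |
| $\mathbb E[\mathrm{Err}]$ | below $13.9$, by (2) | above $45$ |
| $\mathbb E[\mathrm{Err}/R_K^2]$ | below $0.101$, by (2) | above $1/3$ |
| $\Pr(\mathrm{Err}\ge5\log^250)$ | below $10^{-166}$, by (3) | above $0.6$ |

Thus all three bounds fail. At the same parameters, Proposition 4.5 forces any estimator of the kind described there to err by more than $38$ with probability above $0.3$ on some model. None of them can satisfy (1).

These are worst-case statements, and they do not contradict the convergence that Liang et al. measured on particular LLMs.

## 6 Conclusion

The error of $K$-DPS is controlled by the chance of missing one of two sequences. One union bound gives the absolute, expected and concentration bounds, provided the tail term uses the second-best probability. With the best probability in its place, all three are false. The original absolute bound holds with zero error once $Kp_2\ge\log(1/\delta)$, and this threshold is asymptotically sharp.

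## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

Both $\mathbf x\in\mathcal B$ and $\Phi^\infty(\mathbf x)=0$ say that $p_1=p_2$.

For $\pi\in\Sigma$ we have $\|\pi-e_{\mathbf y}\|^2=\|\pi\|^2+1-2\pi_{\mathbf y}$. Hence $\pi\in C_{\mathbf y}$ exactly when $\mathbf y$ is the unique maximizer of $\pi$, which identifies the decision regions. The cells are nonempty, disjoint, convex and relatively open, and they cover the set of distributions with an untied maximum. They are therefore its connected components. ∎

### A.2 Proof of Theorem 4.2

If $\mathbf y_{1*}$ and $\mathbf y_{2*}$ are both drawn, then $(q_1,q_2)=(p_1,p_2)$ and $\mathrm{Err}=0$. A union bound gives the last inequality of (5).

If $\mathrm{Err}=0$, then $|\mathcal Y_K|\ge2$ and $\Delta_\infty=\Delta_K\le R_K$, so $G$ holds. Thus $\Pr(G)>0$, and conditioning on $G$ can only raise the probability that $\mathrm{Err}=0$. This is the middle inequality.

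On $G$, both potentials lie in $[0,R_K^2]$, so $\mathrm{Err}/R_K^2\le\mathbf 1\{\mathrm{Err}\ne0\}$. This is the first inequality.

Finally, $\varepsilon_1+\varepsilon_2\le2\varepsilon_2\le2(1-q_2)^K$ by (4), and all remaining terms in (1)–(3) only weaken the bounds. ∎

### A.3 Proof of Theorem 4.3

Suppose $p_2\ge\tau$. Then $\varepsilon_2\le e^{-K\tau}=\delta$. By (5), we have $\mathrm{Err}=0$ with probability at least $1-\delta-\varepsilon_1$, with or without conditioning on $G$. On this event $\Delta_\infty=\log(q_1/q_2)$, which gives (6). Since $\varepsilon_1\le\varepsilon_{\rm tail}$, assertion (1) follows as well.

Suppose $p_2<\tau$. With probability $1-\varepsilon_1$ the output $\mathbf y_{1*}$ is drawn. Then $q_1=p_1$ and $q_2\le p_2<\tau$, which gives (6). ∎

### A.4 Proof of Theorem 4.4

Put $L=\log m$, so that $\Delta_\infty=2L$. A sample that omits $a$ has $R_K\le L$ and so lies outside $G$. Hence $q_1=1/2$ and $\varepsilon_{\rm tail}=2^{-K}$ on $G$.

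Let $B$ be the event that all draws lie in $\{a\}\cup J$, with at least one equal to $a$ and at least one in $J$. On $B$ we have $\Delta_K=R_K=3L$. Thus $G$ holds and $\mathrm{Err}=9L^2-4L^2=5L^2$.

A sample that omits $b$ lies in $B$ unless no draw equals $a$ or every draw does. Each exception has probability $2^{-K}$, which proves (8).

Since $\Pr(B\mid G)\ge\Pr(B)$, assertion (1) fails under both readings whenever
$$
2\sqrt{\frac{\log(4/\delta)}{2K}}<\frac59\qquad\text{and}\qquad\Big(1-\frac1{2m^2}\Big)^K>\delta+2^{2-K}.
$$

In case (i), the first left-hand side is at most $\sqrt{2/7}<5/9$, and the second tends to $1$ as $m\to\infty$.

In case (ii), $p_2=1/(2m^2)$ and $K\to\infty$. The first left-hand side tends to $0$, the second tends to $\delta^c>\delta$, and $2^{2-K}\to0$. ∎

### A.5 Proof of Proposition 4.5

Add $m-1$ tokens to the vocabulary, each of probability zero under $P_m$. Let $P'_m$ agree with $P_m$ on $\{a\}\cup J$ and divide the mass of $b$ equally among $b$ and the new tokens. Every token other than $a$ then has probability $1/(2m^3)$. With $L=\log m$, the potential is $4L^2$ under $P_m$ and $9L^2$ under $P'_m$.

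Each sample in $B$ has the same probability under the two models and reveals the same likelihoods. Under both it has $R_K=3L$ and $\varepsilon_{\rm tail}=2^{-K}$, and it satisfies $G$.

Whatever number the estimator returns on such a sample is at distance at least $\frac52L^2=\frac5{18}R_K^2$ from one of $4L^2$ and $9L^2$. So the probabilities, under the two models, that $B$ occurs with an error this large sum to at least $\Pr_{P_m}(B)$. One of them is at least $\frac12\Pr_{P_m}(B)$. ∎
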